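# A Short Proof and a Correction of the False Alarm Bound for Privacy-Preserving Network Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the generalized cumulative sum (CUSUM) detector of Kurt, Yilmaz, Wang, and Mosterman, in the Gaussian model used for its analysis. Their main guarantee is an exponential lower bound on the average false alarm period, stated for every normalized sensitivity ρ > 0.61. It cannot be proved at that strength: it is false at large thresholds for every ρ ≥ 1.02. From one telescoping identity, we prove the bound with the best possible exponent for all ρ > 0.61. This recovers the published bound for every ρ at which it is true, including 0.61 < ρ ≤ 0.93. The same identity shows that Wald's approximations, with corrected constants, are lower bounds. It also proves the published delay bound when the delay is counted as the stopping time minus one, the anomaly is at least the detector sensitivity, and ρ ≥ 0.6. The proofs use no renewal theory, sequential test formulas, or martingale theorems.

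**Index Terms**—Generalized CUSUM, false alarm period, detection delay, Wald's approximation, differential privacy.

## I. INTRODUCTION

An operator who monitors a network must choose an alarm threshold. Since false alarms are meant to be rare, their frequency is costly to simulate, and the choice often rests on a theoretical bound. Kurt et al. [1] give such a bound for a detector that sees only a noisy average of the nodes' scores. We take this bound [1, Thm. 3], which belongs to their first listed contribution, as their main theorem. We also treat their other theorems.

### A. Background

A CUSUM statistic accumulates increments, returns to zero whenever it would become negative, and raises an alarm at a threshold. Its mean stopping time is the average false alarm period (FAP) when there is no anomaly. When the anomaly is present from the start, it measures the average detection delay (ADD).

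The analysis in [1] imports three run length formulas from [2, Sec. 5.2.2] and evaluates them for an increment with a quadratic branch and a linear branch. However, [1, Eqs. (20), (27)] give each branch its unconditional distribution, although the observation itself selects the branch. The resulting constants belong to a different random variable.

### B. Related Work

The classical route to a FAP bound views the CUSUM as repeated sequential tests [2], [3]. The shortest route known to us compares it with a Shiryaev–Roberts statistic and applies optional stopping [4]. Ramdas [5, Sec. 5.1] treats both recursions for arbitrary nonnegative factors of conditional mean at most one. Our lower bound is this idea applied directly to the detector's own statistic.

Wald's approximations for the CUSUM were studied by Khan [6], and Meilijson [7] proves closely related inequalities by Skorokhod embedding. The function $e^x-1-x$, which we use instead, is familiar from continuous-time CUSUM analysis [8]. Delay bounds usually control the overshoot by Wald's conditional mean excess [9] or by Lorden's inequality [10]. We use Wald's idea.

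Our telescoping identity is the discrete form of Dynkin's formula. Our privacy calculation follows the exponential moment method of [11], [12]. We claim none of these devices as new.

### C. Contributions

Within the Gaussian model of [1], we obtain the following.

- We characterize the exponents in $(0,1)$ for which the exponential FAP bound holds (Theorem 1). This decides the published theorem for each $\rho>0.61$ (Theorem 2).
- We prove that Wald's approximation is a lower bound whenever the mean increment is nonzero (Theorem 3).
- We bound the ADD for anomalies larger than half the sensitivity (Theorem 4), and give ranges where the published delay bound holds and fails (Corollary 1).

For the lower bound alone, the saving over the Shiryaev–Roberts proof is modest: the auxiliary statistic and the optional stopping theorem are removed. The larger saving is that one short identity also gives the converse and replaces all three imported formulas.

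### D. Organization

Section II states the model and the published claims. Section III develops the identity. Section IV gives the results, Section V illustrates them, and Section VI concludes. The remaining proofs are in the Appendix.

Throughout, $X$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $Q=1-\Phi$. We write $x^\pm=\max\{\pm x,0\}$ and $\mathbb E[U;S]=\mathbb E[U\mathbb 1_S]$.

## II. PROBLEM DESCRIPTION

Each of $N$ nodes adds independent $\mathcal N(0,\sigma^2)$ noise to a score in $[0,1]$, and the operator learns the average $y_t$. The run length analysis of [1] takes place in the limiting model [1, Eq. (9)], as does ours. There the $y_t$ are independent and distributed as $\mathcal N(0.5-\gamma,\theta^2)$, where $\gamma\ge0$ is the size of the anomaly. Unless stated otherwise, $\gamma$ is constant in time.

For a detector sensitivity $\eta>0$, put

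$$\rho=\eta/\theta,\qquad \mu=\gamma/\theta,\qquad Z_t=(0.5-y_t)/\theta\sim\mathcal N(\mu,1).$$

The increment in [1, Eq. (12)] is $\beta_t=b(Z_t)$, where

$$b(z)=\begin{cases}z^2/2,& z\ge\rho,\\ \rho z-\rho^2/2,& z<\rho.\end{cases}$$

The function $b$ is continuous and strictly increasing, vanishes at $\rho/2$, and satisfies $\rho z-\rho^2/2\le b(z)\le z^2/2$. For a threshold $h>0$, the detector is

$$g_0=0,\qquad g_t=(g_{t-1}+\beta_t)^+,\qquad \Gamma=\inf\{t:g_t\ge h\}.$$

We write $Z=\mu+X$ and $\beta=b(Z)$ for a generic step. As in [1], $\mathbb E_\infty$ refers to $\mu=0$, and $\mathbb E_1$ refers to an anomaly present from time 1.

**The published FAP bound.** For $0<s<1$, let

$$u=\sqrt{1-s},\qquad A=e^{-\rho^2s(1-s)/2},\qquad F(s)=\frac{Q(\rho)}{u}+A\,\Phi(\rho).$$

For $\rho>0.61$, let $s_0$ be the unique root of $F(s)=1$ in $(0,1)$, denoted $-w_0$ in [1]. The main theorem [1, Thm. 3] asserts

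$$\mathbb E_\infty[\Gamma]\ge e^{s_0h}. \tag{1}$$

**The published ADD bound.** Put $d=\mu-\rho$, $k=\mu-\rho/2$, and

$$\psi=\rho k+\rho\frac{\varphi(k)}{\Phi(k)},$$

$$\tilde m=\Phi(d)\frac{\mu^2+1}{2}+Q(d)\rho k,\qquad K=\Phi(d)\frac{\mu^2+1}{2}+Q(d)\psi .$$

For $\gamma>\eta/2$, [1, Thm. 5] asserts

$$\mathbb E_1[\Gamma]\le B(h):=\frac{h+K}{\tilde m}. \tag{2}$$

The worst-case bound [1, Cor. 1] is $B(h)$ evaluated at $\gamma=\eta$.

## III. SOLUTION APPROACH

### A. Distribution of the Increment

Completing the square on $z\ge\rho$ and on $z<\rho$ gives, for $s<1$ and $u=\sqrt{1-s}$,

$$M_\mu(s):=\mathbb E[e^{s\beta}]=\frac{e^{s\mu^2/(2u^2)}}{u}\,Q\Big(\rho u-\frac\mu u\Big)+e^{s\rho k+s^2\rho^2/2}\,Q(d+\rho s).$$

In the nominal case this is

$$M_0(s)=\frac{Q(\rho u)}{u}+A\,\Phi(\rho u^2). \tag{3}$$

It differs from $F$ in the arguments of $Q$ and $\Phi$.

Since $b(z)=z^2/2-((\rho-z)^+)^2/2$, the mean increment is

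$$m=\frac{\mu^2+1}{2}-T,\qquad T=\frac{\mathbb E[((X-d)^+)^2]}{2}=\frac{(1+d^2)Q(d)-d\varphi(d)}{2}. \tag{4}$$

Using $\rho k=(\mu^2-d^2)/2$, we obtain

$$m=\tilde m+d\varphi(d)/2. \tag{5}$$

The function $M_\mu$ is strictly convex, has value 1 and slope $m$ at zero, and tends to infinity at both ends of $(-\infty,1)$. If $m\ne0$, the equation $M_\mu(s)=1$ therefore has exactly one nonzero root $s_*$, and its sign is opposite to that of $m$.

For $\mu=0$, the quantity $\tilde m=(Q(\rho)-\rho^2\Phi(\rho))/2$ decreases in $\rho$ and is negative at $0.61$. Hence $m<\tilde m<0$ for all $\rho>0.61$.

### B. A Telescoping Identity

**Lemma 1.** *Let $V:[0,\infty)\to[0,\infty)$ be nondecreasing with $\mathbb E[V(h+\beta^+)]<\infty$. For $0\le x<h$, define*

$$\Delta(x)=\mathbb E[V((x+\beta)^+)]-V(x).$$

*Then $\mathbb E[\Gamma]<\infty$ and*

$$\mathbb E[V(g_\Gamma)]-V(0)=\mathbb E\Big[\sum_{t=0}^{\Gamma-1}\Delta(g_t)\Big]. \tag{6}$$

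*Proof.* Any increment of at least $h$ stops the detector, so $\mathbb E[\Gamma]\le1/\mathbb P(\beta\ge h)<\infty$. Since $\beta_{t+1}$ is independent of the past,

$$\mathbb E[V(g_{t+1})-V(g_t);\Gamma>t]=\mathbb E[\Delta(g_t);\Gamma>t].$$

The integrand on the left has mean absolute value at most $\mathbb E[V(h+\beta^+)]\,\mathbb P(\Gamma>t)$, which is summable. Summing over $t\ge0$, the left side telescopes. ∎

The sum in Eq. (6) has $\Gamma$ terms. A bound on $\Delta$, which concerns a single step, thus gives a bound on $\mathbb E[\Gamma]$.

## IV. ANALYSIS

### A. Differential Privacy

This subsection is independent of the rest and does not use the limiting model. Call two data streams neighbors if they differ in one online sample of one node, with the training data held fixed. The calibration of [1, Thm. 1] can then be checked directly.

**Proposition 1.** *Let $\epsilon>0$, $0<\delta<1$, $\xi=2\log(1.25/\delta)$, and $\sigma^2=\xi/(N\epsilon^2)$. If $0.8\,e^{\epsilon/2}\le1+\xi/\epsilon$, then the stream $\{y_t\}$ and every function of it are $(\epsilon,\delta)$-differentially private. The condition holds for all $\epsilon\le1$.*

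*Proof.* See Appendix A. ∎

No restriction on $\epsilon$ appears in [1]. One is needed for the released stream, because this Gaussian calibration fails for large $\epsilon$ [13], [14].

### B. Average False Alarm Period

The following is the corrected main theorem, together with its converse.

**Theorem 1.** *Let $\rho>0$ and $0<s<1$.*

*(a) If $M_0(s)\le1$, then $\mathbb E_\infty[\Gamma]\ge e^{sh}$ for every $h>0$.*

*(b) If $M_0(s)>1$, then $e^{-sh}\,\mathbb E_\infty[\Gamma]\to0$ exponentially fast as $h\to\infty$.*

*In particular, for $\rho>0.61$ and the root $s_*\in(0,1)$ of $M_0(s)=1$,*

$$\mathbb E_\infty[\Gamma]\ge e^{s_*h}\quad\text{for all }h>0,\qquad \lim_{h\to\infty}\frac{\log\mathbb E_\infty[\Gamma]}{h}=s_*.$$

*Proof.* Each part applies Lemma 1 to an exponential function. See Appendix B. ∎

**Theorem 2.** *Let $\rho>0.61$. The published bound (1) holds for all $h>0$ if and only if $M_0(s_0)\le1$. In particular:*

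*(a) If $\rho\le0.93$, it holds for every $h>0$, and $s_0<s_*$.*

*(b) If $\rho\ge1.02$, it fails for all sufficiently large $h$.*

*Proof.* See Appendix C. ∎

The next theorem replaces the approximations in [1, Thms. 2 and 4]. It applies both with and without an anomaly.

**Theorem 3.** *Let $\mu\ge0$ and $m\ne0$, and let $s_*$ be the nonzero root of $M_\mu(s)=1$. For every $h>0$,*

$$\mathbb E[\Gamma]\ge W(h):=\frac{e^{s_*h}-1-s_*h}{-s_*m}.$$

*Proof.* See Appendix D. ∎

Here $W$ is Wald's approximation [1, Eq. (18)], evaluated with the true law of $\beta$. For $\mu=0$ and $\rho>0.61$, Theorem 1 shows that it has the correct exponential rate. The formula in [1, Thm. 2] has rate $s_0$ instead.

### C. Average Detection Delay

If $\gamma>\eta/2$, then $m\ge\rho k>0$.

**Theorem 4.** *Let $\gamma>\eta/2$ and $R=\max\{1+\mu^2/2,\ \mathbb E[\beta\mid\beta>0]\}$. For every $h>0$,*

$$\mathbb E_1[\Gamma-1]\le\frac{h+R-\mathbb E[\beta^+]}{m}. \tag{7}$$

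*If $\gamma\ge\eta$, then $R=1+\mu^2/2$ and*

$$\mathbb E_1[\Gamma-1]\le\frac{4h+3}{2\mu^2+1}. \tag{8}$$

*Each bound, computed at $\gamma$, remains valid for time-varying anomaly sizes $\gamma_t\ge\gamma$.*

*Proof.* See Appendix E. ∎

For constant $\gamma>\eta/2$, we have $s_*<0$. Theorems 3 and 4 then give

$$\mathbb E_1[\Gamma]=W(h)+O(1)=h/m+O(1)\qquad(h\to\infty). \tag{9}$$

By Eq. (5), the slope $1/\tilde m$ in [1, Thm. 4] is exact only at $\gamma=\eta$.

The theorems of [1] measure delay by $\Gamma$, while its experiments use $\Gamma-1$. The distinction matters for the bound (2).

**Corollary 1.**

*(a) If $\gamma\ge\eta$ and $\rho\ge0.6$, then $\mathbb E_1[\Gamma-1]\le B(h)$ for every $h>0$. This also holds for time-varying $\gamma_t\ge\gamma$.*

*(b) If $\gamma\ge\eta$, then $\mathbb E_1[\Gamma]>B(h)$ for all sufficiently small $h>0$.*

*(c) If $\eta/2<\gamma<\eta$, then $\mathbb E_1[\Gamma-1]>B(h)$ for all sufficiently large $h$.*

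*Proof.* See Appendix F. ∎

## V. NUMERICAL EVALUATION

Table I lists rounded roots of $F=1$ and $M_0=1$. No proof depends on it.

| $\rho$ | Published exponent $s_0$ | Exact exponent $s_*$ |
|---|---|---|
| 0.75 | 0.30 | 0.43 |
| 1 | 0.61 | 0.60 |
| 2 | 0.95 | 0.84 |

TABLE I: False alarm exponents.

The simulations that test the FAP bound in [1, Figs. 4 and 7] use $\rho=0.75$ and $\rho\approx0.78$. Both values lie in the range of Theorem 2(a), which is consistent with no violation being reported there.

## VI. CONCLUDING REMARKS

The FAP theorem of [1] is false in its stated generality. In the same Gaussian model, replacing $F$ by $M_0$ makes it true for every $\rho>0.61$, with an exponent that cannot be improved. The detector needs no change, and the new root is as easy to compute as the old one. We have not addressed the error of the Gaussian model for a finite network.

## APPENDIX

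### A. Proof of Proposition 1

Given the data, the $y_t$ are independent Gaussians of variance $\sigma^2/N$. Passing to a neighbor moves one mean by at most $1/N$, that is, by $\alpha$ standard deviations with $\alpha^2\le\epsilon^2/\xi$.

Let $P,P'$ be the two laws of the stream. Under $P$, the variable $L=\log(dP/dP')$ is distributed as $\alpha X+\alpha^2/2$. Put $q=\xi/\epsilon$. For $0\le v\le1$, we have $v^q(1-v)\le\int_v^1t^q\,dt\le1/(1+q)$. Apply this with $v=e^{\epsilon-L}$ on $\{L\ge\epsilon\}$. For any event $S$,

$$P(S)-e^\epsilon P'(S)\le\mathbb E_P[(1-e^{\epsilon-L})^+]\le\frac{\mathbb E_P[e^{q(L-\epsilon)}]}{1+q}.$$

The numerator equals $e^{q(q+1)\alpha^2/2-q\epsilon}\le e^{(\epsilon-\xi)/2}=0.8\,\delta e^{\epsilon/2}$. The right side is therefore at most $\delta$.

Finally, for $\epsilon\le1$, we have $0.8\,e^{\epsilon/2}<1.32<1+2\log1.25<1+q$. ∎

### B. Proof of Theorem 1

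(a) Take $V(0)=0$ and $V(x)=e^{sx}$ for $x>0$. Then $V(y^+)\le e^{sy}$ for every real $y$, so

$$\Delta(x)\le e^{sx}M_0(s)-V(x)\le e^{sx}-V(x)\le1 .$$

Lemma 1 gives $e^{sh}\le\mathbb E_\infty[V(g_\Gamma)]\le\mathbb E_\infty[\Gamma]$.

(b) By continuity of $M_0$ and monotone convergence, there are $r\in(0,s)$ and $c>0$ such that

$$\kappa:=\mathbb E[e^{r\min\{\beta,c\}}]-1>0.$$

Take $V(x)=e^{r\min\{x,h+c\}}$. For $0\le x<h$, we have $V((x+\beta)^+)\ge e^{rx}e^{r\min\{\beta,c\}}$, so $\Delta(x)\ge\kappa$. Lemma 1 gives $\kappa\,\mathbb E_\infty[\Gamma]\le e^{r(h+c)}$, and $r,c,\kappa$ do not depend on $h$.

For the last assertion, apply (a) at $s_*$ and (b) at each $s\in(s_*,1)$. ∎

### C. Proof of Theorem 2

The equivalence is Theorem 1 at $s=s_0$. It remains to compare $M_0(s_0)$ with $F(s_0)=1$.

The function $F$ is strictly convex in $s$, with $F(0)=1$, $F'(0)=(Q(\rho)-\rho^2\Phi(\rho))/2<0$, and $F(1^-)=\infty$. Hence $F<1$ on $(0,s_0)$ and $F>1$ on $(s_0,1)$. For fixed $s$, it decreases in $\rho$, since

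$$\partial_\rho F=-\varphi(\rho)(1/u-A)-\rho s(1-s)A\,\Phi(\rho)<0 .$$

Thus $s_0$ increases with $\rho$. Also, by Eq. (3),

$$M_0(s)-F(s)=\frac1u\int_{\rho u}^{\rho}\varphi(z)\,dz-A\int_{\rho u^2}^{\rho}\varphi(z)\,dz. \tag{10}$$

(a) At $\rho=0.93$, we have $Q(\rho)=0.17618\ldots$ and $F(0.55)>0.262+0.740>1$. Hence $s_0<0.55$ throughout the range, and at $s=s_0$,

$$u(1+u)A\ge(\sqrt{0.45}+0.45)\,e^{-0.93^2/8}>1.12\times0.897>1 .$$

Let $\bar\varphi$ be the average of $\varphi$ on $[\rho u^2,\rho]$. As $\varphi$ decreases there, its average on $[\rho u,\rho]$ is at most $\bar\varphi$. Eq. (10) yields

$$M_0(s_0)-1\le\frac{\rho\bar\varphi(1-u)}{u}\big(1-u(1+u)A\big)<0 .$$

(b) At $\rho=1.02$, we have $Q(\rho)=0.15386\ldots$ and $F(0.62)<0.250+0.749<1$. Hence $s_0>0.62$ throughout the range.

The function $(1-s)(1+s)^2$ decreases on $[1/3,1]$ and is below 1 at $0.62$. So $1/u>1+s$ at $s=s_0$. Rescaling the first integral in Eq. (10) and shifting the second gives

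$$M_0(s_0)-1=\int_\rho^{\rho/u}e^{s_0z^2/2}\varphi(z)\,dz-\int_\rho^{\rho(1+s_0)}e^{s_0(\rho z-\rho^2/2)}\varphi(z)\,dz .$$

The first integral has both the larger integrand and the longer interval. Therefore $M_0(s_0)>1$. ∎

### D. Proof of Theorem 3

Take $V(x)=e^{s_*x}-1-s_*x$. This function is nonnegative on $\mathbb R$, vanishes at zero, and increases on $[0,\infty)$. Thus $V(y^+)\le V(y)$ for all real $y$. Since $M_\mu(s_*)=1$,

$$\Delta(x)\le\mathbb E[V(x+\beta)]-V(x)=-s_*m .$$

Lemma 1 gives $V(h)\le-s_*m\,\mathbb E[\Gamma]$, and $-s_*m>0$. ∎

### E. Proof of Theorem 4

*Gaussian tails.* Let $\lambda(x)=\mathbb E[X\mid X\ge x]=\varphi(x)/Q(x)$ and $\nu(x)=\lambda(x)-x>0$. Integration by parts gives $\mathbb E[X^2\mid X\ge x]=1+x\lambda(x)$. The conditional variance is thus $1-\lambda\nu$, and its positivity gives

$$0<\lambda'=\lambda\nu=x\nu+\nu^2<1. \tag{11}$$

In particular, $\lambda$ increases and $\nu$ decreases.

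*Overshoot.* We claim that

$$H(z):=\mathbb E[\beta-b(z)-R;\,Z\ge z]\le0\qquad\text{for }z\ge\rho/2. \tag{12}$$

For $z\ge\rho$, put $x=z-\mu$ and $\nu=\nu(x)$. By Eq. (11),

$$\mathbb E[\beta-b(z)\mid Z\ge z]=\mu\nu+\frac{1+x\nu}{2}\le1+\mu\nu-\frac{\nu^2}{2}\le1+\frac{\mu^2}{2}\le R .$$

On $(\rho/2,\rho)$, the derivative $H'(z)=Q(z-\mu)\big(R\lambda(z-\mu)-\rho\big)$ can change sign only from negative to positive. So the maximum of $H$ on $[\rho/2,\rho]$ is at an endpoint. We have just shown $H(\rho)\le0$, and $H(\rho/2)\le0$ by the definition of $R$. This proves Eq. (12).

*Proof of Eq. (7).* Take $V(x)=x$ for $x<h$ and $V(x)=h+R$ for $x\ge h$. Given $0\le x<h$, choose $z>\rho/2$ with $b(z)=h-x$. Then

$$\mathbb E[V((x+\beta)^+)]=\mathbb E[(x+\beta)^+]-H(z)\ge\mathbb E[(x+\beta)^+].$$

Hence $\Delta(x)\ge m$ and $\Delta(0)\ge\mathbb E[\beta^+]$. Lemma 1 gives $h+R\ge\mathbb E[\beta^+]+m\,\mathbb E_1[\Gamma-1]$.

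*Proof of Eq. (8).* Let $\mu\ge\rho$ and $y=\mu/2$. Since $b(z)\le z^2/2$ and $0<\rho/2\le y$,

$$\mathbb E[\beta\mid\beta>0]\le\mathbb E[Z^2/2\mid Z\ge y]=\frac{\mu^2+1}{2}+\frac{3y\varphi(y)}{2\Phi(y)} .$$

Now $y\varphi(y)\le\varphi(1)<1/4$, so $\Phi(y)\ge1/2+y\varphi(y)\ge3y\varphi(y)$. Thus $R=1+\mu^2/2$.

As $d\ge0$ and $dQ(d)\le\varphi(d)$, Eq. (4) gives $T\le Q(d)/2\le1/4$. Therefore $m\ge\mu^2/2+1/4$ and

$$R-\mathbb E[\beta^+]=\frac12+T-\mathbb E[\beta^-]\le\frac{1+Q(d)}{2}-\mathbb E[\beta^-]\le\frac34 . \tag{13}$$

Substitution in Eq. (7) proves Eq. (8).

*Time-varying anomalies.* Write $Z_t=\gamma_t/\theta+X_t$ with i.i.d. standard normal $X_t$. For fixed noise, increasing any $\gamma_t$ cannot decrease any $g_j$. It therefore cannot increase $\Gamma$. ∎

### F. Proof of Corollary 1

(a) By Eq. (5), $m\ge\tilde m>0$. In view of Eq. (7), it suffices to show $R-\mathbb E[\beta^+]\le K$. From Eq. (13) and $Q(d)\le1/2\le\Phi(d)$,

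$$\begin{aligned}K-R+\mathbb E[\beta^+]&\ge\Phi(d)\frac{\mu^2}{2}+Q(d)(\psi-1)+\mathbb E[\beta^-]\\ &\ge Q(d)\Big(\frac{\mu^2}{2}+2\mathbb E[\beta^-]+\psi-1\Big).\end{aligned}$$

We have $\mu^2/2\ge\rho k$ and $\beta^-=\rho(X+k)^-$. Hence

$$\frac{\mu^2}{2}+2\mathbb E[\beta^-]\ge\rho\,\mathbb E|X+k|\ge\rho\,\mathbb E|X|>0.79\rho .$$

Also $k\ge\rho/2\ge0.3$, so $\psi=\rho\nu(-k)\ge\rho\nu(-0.3)>0.91\rho$. The expression in parentheses thus exceeds $1.7\rho-1>0$. Theorem 4 covers time-varying $\gamma_t\ge\gamma$.

(b) The detector cannot stop before its first positive increment, so $\mathbb E_1[\Gamma]\ge1/\Phi(k)$ for every $h>0$. On the other hand,

$$B(0)=1+\frac{\rho\,Q(d)\varphi(k)}{\tilde m\,\Phi(k)},$$

which is below $1/\Phi(k)$ exactly when $\lambda(k)<\tilde m/(\rho Q(d))$.

For $\mu\ge\rho$, we have $Q(d)\le1/2$, $\rho\le2k$, and $\tilde m=\rho k+\Phi(d)(1+d^2)/2\ge\rho k+1/4$. Therefore

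$$\frac{\tilde m}{\rho Q(d)}\ge2k+\frac1{4k}\ge k+1>k+\nu(k)=\lambda(k),$$

where we used $\nu(k)\le\nu(0)=\sqrt{2/\pi}<1$. The claim follows by continuity of $B$.

(c) Here $d<0$, so $0<m<\tilde m$ by Eq. (5). By Eq. (9), the delay is $h/m+O(1)$, while $B(h)=h/\tilde m+O(1)$. ∎
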